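\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\eps}{\varepsilon}

\title{Unknown-input Observers from Noisy Data:\\ Near-optimal State Estimation with Polynomial Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unknown-input observers (UIOs) can be designed from exact historical data whenever they can be designed from a model. In this paper, we consider historical data corrupted by noise with a known energy bound. We assume a known bound on the number of unknown inputs and replace persistency of excitation with an eigenvalue count that can be checked on the data. Performance is the worst-case gain from the measured signals to the estimation error over all plants consistent with the data, up to an additive term proportional to the online noise, the initial state, and the peak of the measurements. We give a necessary and sufficient condition for this gain to be finite and determine its infimum over all causal observers. Our main result is an explicit observer, made of a smoother and one least-mean-squares filter, whose gain exceeds by at most $\delta$ that of any causal observer whose additive term has coefficient $\kappa$. Its own coefficient, its memory, and its number of real arithmetic operations per sample are polynomial in the plant dimensions, $\kappa$, and $1/\delta$. In an example with an uncalibrated sensor, its gain can be made arbitrarily small, while that of every linear observer is bounded away from zero.
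\end{abstract}

\section{Introduction}\label{sec:intro}

An unknown-input observer (UIO) reconstructs the state of a linear time-invariant (LTI) system although some of its inputs are not measured. Model-based existence conditions are classical~\cite{hautus,valcher}. Turan and Ferrari-Trecate~\cite{turan} showed that the model can be replaced by a historical record of known inputs, outputs, and states. Their main theorem characterizes when a candidate observer computed from the record is a UIO. It requires noiseless data and a persistently exciting unknown input, and the extension to noisy data is left open there.

For exact data, the picture is by now complete. Under a rank assumption, Disar\`o and Valcher~\cite{disaro} parametrized all UIOs and proved that the data-based and model-based existence conditions coincide. There are also results on reduced-order and delayed observers~\cite{reduced,delayed}, descriptor systems~\cite{zhang}, and deadbeat observers for higher-order systems~\cite{bharti}. These conditions involve exact ranks and kernels of data matrices, which arbitrarily small noise can change.

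A noisy record determines a set of plants instead of a single one. For energy-bounded noise, this set is described by a quadratic matrix inequality~\cite{bisoffi,kaminaga}. Br\"andle and Allg\"ower~\cite{braendle} use such a description to obtain sufficient conditions for the design of an LTI estimator, assuming that the disturbance is recorded offline. Eising and Trentelman~\cite{eising} test strong detectability under unbounded noise entering through known matrices. Neither work determines the best performance that an observer can achieve.

Nonlinear observers can do better than linear ones, because online measurements carry information on the plant. The minimax estimators of Kjellqvist and Rantzer~\cite{kr,kjellqvist} exploit this fact for a finite set of models, by running one filter per model. The plants consistent with noisy data, however, form a continuum. Covering it with a fine grid takes a number of filters that is exponential in the number of uncertain parameters.

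In this paper, we show that near-optimal estimation requires no bank of filters. We assume known energy bounds on the historical noise, a known bound on the number of unknown inputs, and an eigenvalue condition on the data. The latter is necessary whenever unknown inputs are allowed and there are fewer outputs than states. Theorem~\ref{thm:main} then gives the existence condition and the optimal gain in the sense of Definition~\ref{def:uio}. Its main part provides an observer that matches the gain of any competitor up to $\delta$, at a cost polynomial in the dimensions, in $1/\delta$, and in the competitor's sensitivity $\kappa$ to noise and transients. The cost is counted in real arithmetic operations. The polynomial has high degree, and we make no claim about practical running times.

The observer first computes a delayed estimate, one frequency at a time, where the uncertainty reduces to a fixed number of quadratic inequalities. It then trains a causal filter on this estimate. Since the true plant has a causal UIO, the training removes the delay with an arbitrarily small loss of gain. We borrow several tools: Chebyshev centers from optimal recovery~\cite{micchelli}, farthest-point iterations~\cite{badoiu}, computation over quadratic maps~\cite{gp}, windowed Fourier frames~\cite{dgm}, and the $H_\infty$ property of the least-mean-squares (LMS) algorithm~\cite{hsk}. Training a filter on a receiver's own estimates is familiar from adaptive equalization~\cite{lucky}.

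Section~\ref{sec:problem} states the problem, and Section~\ref{sec:uio} develops the observer. An example is worked out in Section~\ref{sec:example}, and Section~\ref{sec:conclusions} concludes.

\subsection*{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the spectral norm of a matrix, and the $\ell_2$ norm of a sequence. The Frobenius norm is $\|\cdot\|_F$. For a sequence $s$, we write $\|s\|_N^2\triangleq\sum_{t=0}^N\|s_t\|^2$ and $(qs)_t\triangleq s_{t-1}$. Vectors and matrices are stacked by $\col(\cdot)$. The radius $\rad\,\mathcal S$ of a set $\mathcal S\subset\C^n$ is $\inf_c\sup_{x\in\mathcal S}\|x-c\|$, with $\rad\,\emptyset\triangleq0$. We use Douglas' lemma~\cite{douglas}: $M_1M_1^\top\preceq M_2M_2^\top$ if and only if $M_1=M_2Z$ with $\|Z\|\le1$.

\section{Problem Formulation}\label{sec:problem}

The plant $\Gcal$ is described by
\begin{equation}\label{eq:plant}
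x_{t+1}=Ax_t+Bu_t+Ed_t,\qquad y_t=Cx_t,
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$, and $y_t\in\R^p$. The input $d$ is never measured, and only $v\triangleq\col(u,y)$ is available online. All matrices are unknown, but an integer $r\le n$ with $\mathrm{rank}\,E\le r$ is given. Neither stability nor minimality is assumed. We identify a plant with the pair $P=(R_1,R_2)$ of subspaces
\begin{align*}
R_1&\triangleq\{\col(x,u,Ax+Bu+Ed):\ x,u,d\text{ arbitrary}\},\\
R_2&\triangleq\{\col(x,Cx):\ x\in\R^n\}.
\end{align*}

As in~\cite{turan}, states are measured in an offline experiment. The noisy \emph{historical} samples $\bar u_t,\bar y_t,\bar x_t$ form the matrices
\[
H_1\triangleq\begin{bmatrix}\bar x_0&\cdots&\bar x_{T-2}\\ \bar u_0&\cdots&\bar u_{T-2}\\ \bar x_1&\cdots&\bar x_{T-1}\end{bmatrix},\quad
H_2\triangleq\begin{bmatrix}\bar x_0&\cdots&\bar x_{T-1}\\ \bar y_0&\cdots&\bar y_{T-1}\end{bmatrix}.
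\]

\begin{definition}\label{def:consistent}
Given noise bounds $\Theta_1,\Theta_2\succeq0$, a plant is \emph{consistent} with the data if, for $j=1,2$, there is a matrix $\Delta_j$ with $\Delta_j\Delta_j^\top\preceq\Theta_j$ such that the columns of $H_j-\Delta_j$ lie in $R_j$.
\end{definition}

We assume that $\Gcal$ is consistent.

\begin{remark}\label{rem:noise}
Definition~\ref{def:consistent} describes process and output noise exactly, when the $\Theta_j$ vanish outside their last diagonal blocks. It also covers errors on $\bar x$ and $\bar u$. In that case, as in~\cite{bisoffi}, it ignores that a state sample occurs several times in $H_1$ and $H_2$. Our error bounds apply to $\Gcal$ regardless, whereas optimality always refers to the plants of Definition~\ref{def:consistent}.
\end{remark}

Let $\Pi_j$ be the orthogonal projector onto $R_j^\perp$. The \emph{misfit} of arbitrary sequences $(x,v)$ with respect to $P$ is
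\begin{equation}\label{eq:misfit}
\omega_t\triangleq\begin{bmatrix}\Pi_1\col(x_{t-1},u_{t-1},x_t)\\ \Pi_2\col(x_t,y_t)\end{bmatrix}.
\end{equation}
It vanishes along the trajectories of the plant, whatever $d$ is. If process noise or measurement noise is present online, the misfit is bounded by that noise. We write
\[
\omega=K_P(q)x+L_P(q)v,
\]
where $K_P(\lambda)=K_0+\lambda K_1$ and $L_P(\lambda)=L_0+\lambda L_1$. From~\eqref{eq:misfit}, we have $\|K_0\|\le\sqrt2$, $\|K_1\|\le1$, and
\begin{equation}\label{eq:Lbound}
\|(L_P(q)v)_t\|^2\le\|u_{t-1}\|^2+\|y_t\|^2 .
\end{equation}

An \emph{observer} is any sequence of maps $(v_0,\dots,v_t)\mapsto\hat x_t$. It may be nonlinear and have unbounded memory.

\begin{definition}[$(\gamma,\kappa)$-UIO]\label{def:uio}
Let $\gamma\ge0$ and $\kappa\ge1$. An observer is a $(\gamma,\kappa)$-UIO if, for every consistent plant, all sequences $(x,v)$, and all $N\ge0$,
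\begin{equation}\label{eq:def}
\|x-\hat x\|_N\le\gamma\|v\|_N+\kappa\Gamma,
\end{equation}
where
\[
\Gamma\triangleq\|x_0\|+\max_{0\le t\le N}\|v_t\|+\Big(\sum_{t=1}^N\|\omega_t\|^2\Big)^{1/2}.
\]
We call $\gamma$ its \emph{gain}.
\end{definition}

\begin{remark}
The error is compared with $v$ because $d$ has no scale when $E$ is unknown. On a noiseless run with bounded $v$, the term $\Gamma$ is bounded, so the asymptotic root-mean-square error is at most $\gamma$ times that of $v$. For $\gamma=0$, the error then converges to zero. The peak of $v$ accounts for the transient in which the observer adapts; Section~\ref{sec:example} shows that it cannot be omitted.
\end{remark}

Appending columns to $E$ preserves consistency and does not increase the misfit. Hence, it suffices to consider plants with $\mathrm{rank}\,E=r$, for which $R_1$ and $R_2$ have dimensions
\[
k_1\triangleq n+m+r,\qquad k_2\triangleq n .
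\]
Conversely, subspaces of these dimensions come from a plant if and only if they project onto their first $n+m$ and $n$ coordinates, respectively.

\section{Data-Driven UIO}\label{sec:uio}

We proceed in three stages. Lemma~\ref{lem:data} describes the consistent plants through the data. Lemmas~\ref{lem:uniform} and~\ref{lem:lower} establish limits that apply to every observer. Lemmas~\ref{lem:center}--\ref{lem:lms} analyze an observer that approaches these limits, and Theorem~\ref{thm:main} combines the results.

Define $\Phi_j\triangleq H_jH_j^\top-\Theta_j$. Since $\Gcal$ is consistent, $\Phi_j$ has at most $k_j$ positive eigenvalues. We require equality.

\begin{assumption}\label{ass:inertia}
For $j=1,2$, the matrix $\Phi_j$ has exactly $k_j$ positive eigenvalues.
\end{assumption}

Let $\Pcal$ be the set of pairs $(R_1,R_2)$ of subspaces of dimensions $k_1,k_2$ such that the quadratic form of $\Phi_j$ is nonpositive on $R_j^\perp$. This set is compact, and~\eqref{eq:misfit} defines $K_P$ and $L_P$ continuously on it. The next lemma combines the noise elimination of~\cite{bisoffi,kaminaga} with the inequality used for real perturbations in~\cite{brq}.

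\begin{lemma}\label{lem:data}
Under Assumption~\ref{ass:inertia}, the consistent plants form a dense subset of $\Pcal$. Moreover, a complex vector $w$ has its real and imaginary parts in $R_j$ for some $(R_1,R_2)\in\Pcal$ if and only if $w=\Phi_j\zeta_j$ for a complex vector $\zeta_j$ with
\begin{equation}\label{eq:cone}
\zeta_j^*\Phi_j\zeta_j\ge|\zeta_j^\top\Phi_j\zeta_j| .
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $j$. If $\Pi H=\Pi\Delta$ and $\Delta\Delta^\top\preceq\Theta$, then $\Pi\Phi\Pi\preceq0$. Conversely, if $\Pi\Phi\Pi\preceq0$, Douglas' lemma gives $\Pi H=\Pi\Theta^{1/2}Z$ with $\|Z\|\le1$, and we take $\Delta=\Theta^{1/2}Z$. Thus, a plant is consistent if and only if it lies in $\Pcal$.

By a congruence, which acts on $R$ as a change of coordinates, let $\Phi=\mathrm{diag}(I_k,-I,0)$. The nonpositive subspaces of codimension $k$ are those consisting of the vectors $\col(-Z^\top a_2,a_2,a_3)$, where $Z$ is a fixed real matrix with $\|Z\|\le1$. The admissible subspaces are therefore
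\[
R(Z)=\{\col(a_1,Za_1,0):a_1\in\R^k\},\qquad\|Z\|\le1 .
\]
For the value of $Z$ corresponding to $\Gcal$, the required projection is onto, so some minor is nonzero. This minor is a polynomial in $Z$. It vanishes at only finitely many points of the segment from that value to any other contraction, which proves density.

Now let $w=\col(a_1,a_2,a_3)$ be complex. Its real and imaginary parts lie in some $R(Z)$ if and only if $a_3=0$ and a real contraction maps $W_1\triangleq[\mathrm{Re}\,a_1\ \ \mathrm{Im}\,a_1]$ to $W_2\triangleq[\mathrm{Re}\,a_2\ \ \mathrm{Im}\,a_2]$. By Douglas' lemma, the latter means $W_1^\top W_1-W_2^\top W_2\succeq0$. For this $2\times2$ matrix, semidefiniteness is equivalent to
\[
\|a_1\|^2-\|a_2\|^2\ge|a_1^\top a_1-a_2^\top a_2| .
\]
This is~\eqref{eq:cone}, since the solutions of $\Phi\zeta=w$ are the vectors with leading blocks $a_1$ and $-a_2$.
\end{proof}

By continuity, a $(\gamma,\kappa)$-UIO satisfies~\eqref{eq:def} for all $P\in\Pcal$.

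For $\lambda\in\C$, a complex vector $v=\col(u,y)$, and $\eps\ge0$, let $\Xcal_\eps(\lambda,v)$ be the set of $x\in\C^n$ for which there are $\zeta_1,\zeta_2$ satisfying~\eqref{eq:cone} and
\begin{equation}\label{eq:X}
\left\|\begin{bmatrix}\lambda x\\ \lambda u\\ x\end{bmatrix}-\Phi_1\zeta_1\right\|^2+\left\|\begin{bmatrix}x\\ y\end{bmatrix}-\Phi_2\zeta_2\right\|^2\le\eps^2\|v\|^2 .
\end{equation}
This definition involves only the data and the noise bounds. By Lemma~\ref{lem:data}, $x\in\Xcal_\eps(\lambda,v)$ if and only if
\[
\|K_P(\lambda)x+L_P(\lambda)v\|\le\eps\|v\|\quad\text{for some }P\in\Pcal .
\]
Our existence condition is
\begin{equation}\label{eq:test}
\Xcal_0(\lambda,0)=\{0\}\qquad\text{for all }|\lambda|\le1,
\end{equation}
and performance is governed by
\[
\gamma_\eps\triangleq\sup\{\rad\,\Xcal_\eps(\lambda,v):\ |\lambda|=1,\ \|v\|=1\}.
\]
A quantitative form of~\eqref{eq:test} is that, for all $P\in\Pcal$, all $N$, and all sequences $x$,
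\begin{equation}\label{eq:alpha}
\|x\|_N^2\le\alpha^2\Big(\|x_0\|^2+\sum_{t=1}^N\|(K_P(q)x)_t\|^2\Big).
\end{equation}
If this holds for real sequences, it holds for complex ones.

\begin{lemma}\label{lem:uniform}
Under Assumption~\ref{ass:inertia}, condition~\eqref{eq:test} holds if and only if~\eqref{eq:alpha} holds for some $\alpha$. In this case, for $|\lambda|=1$ and $P\in\Pcal$,
\begin{equation}\label{eq:xbound}
\|x\|\le\alpha\big(\|K_P(\lambda)x+L_P(\lambda)v\|+\|v\|\big),
\end{equation}
and $\gamma_\eps\to\gamma_0\le\alpha$ as $\eps\to0$.
\end{lemma}

\begin{proof}
($\Leftarrow$) Let $K_P(\lambda)x=0$ with $|\lambda|\le1$, and insert $x_t=\lambda^{N-t}x$ in~\eqref{eq:alpha}. For $\lambda=0$ and $N\ge1$, this gives $x=0$. Otherwise, it gives $(N+1)\|x\|^2\le\alpha^2\|x\|^2$ for all $N$, so again $x=0$.

($\Rightarrow$) The greatest common divisor of the $n\times n$ minors of $K_P(\lambda)$ has no zero in $|\lambda|\le1$. B\'ezout's identity, applied to these minors and the corresponding adjugates, yields a rational left inverse $W_P$ of $K_P$ without poles in $|\lambda|\le1$. For $P'$ near $P$, we have $\|W_P(K_{P'}-K_P)\|_\infty\le1/2$, and hence
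\[
\|x\|_N\le2\|W_P\|_\infty\|K_{P'}(q)x\|_N
\]
for sequences vanishing at negative times. Finitely many such neighborhoods cover $\Pcal$. Since $(K_{P'}(q)x)_0=K_0x_0$, we obtain~\eqref{eq:alpha}.

For $|\lambda|=1$, inserting $x_t=\lambda^{-t}x$ in~\eqref{eq:alpha} and letting $N\to\infty$ gives $\|x\|\le\alpha\|K_P(\lambda)x\|$. As $\|L_P(\lambda)\|\le1$, the bounds~\eqref{eq:xbound} and $\gamma_0\le\alpha$ follow.

Finally, $\gamma_\eps$ is nondecreasing in $\eps$. Suppose that $\rad\,\Xcal_{\eps_i}(\lambda_i,v_i)>\gamma'>\gamma_0$ for some $\eps_i\to0$, with $|\lambda_i|=\|v_i\|=1$. Passing to a subsequence, let $(\lambda_i,v_i)\to(\lambda,v)$. Take a ball of radius $\gamma_0$ containing $\Xcal_0(\lambda,v)$, with center $c$. There are $x_i\in\Xcal_{\eps_i}(\lambda_i,v_i)$ with $\|x_i-c\|>\gamma'$. They are bounded by~\eqref{eq:xbound}, and their limit points lie in $\Xcal_0(\lambda,v)$ because $\Pcal$ is compact. This is a contradiction.
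\end{proof}

\begin{lemma}\label{lem:lower}
Under Assumption~\ref{ass:inertia}, if a $(\gamma,\kappa)$-UIO exists, then~\eqref{eq:alpha} holds with $\alpha=2\kappa$, and $\gamma_\eps\le\gamma+\kappa\eps$ for all $\eps\ge0$.
\end{lemma}

\begin{proof}
Applying~\eqref{eq:def} to the zero sequences shows that $v=0$ produces $\hat x=0$. Applying it to $v=0$ and arbitrary $x$ then gives~\eqref{eq:alpha}.

Fix $|\lambda|=1$ and $\|v\|=1$. Run the observer on the real and on the imaginary part of $v_t=\lambda^{-t}v$, and combine the two outputs into a complex sequence $\hat x$. For $x\in\Xcal_\eps(\lambda,v)$, the sequences $(\lambda^{-t}x,\lambda^{-t}v)$ have misfit of norm at most $\eps$ at each $t\ge1$, for some $P\in\Pcal$. Using~\eqref{eq:def} for both parts and Minkowski's inequality, we get
\begin{multline*}
\Big(\sum_{t=0}^N\|x-\lambda^t\hat x_t\|^2\Big)^{1/2}\\
\le(\gamma+\kappa\eps)\sqrt{N+1}+\kappa(\|x\|+\sqrt2).
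\end{multline*}
The average $c_N$ of $\lambda^t\hat x_t$ over $0\le t\le N$ does not depend on $x$. By convexity, $\|x-c_N\|\le\gamma+\kappa\eps+O(N^{-1/2})$, uniformly on the bounded set $\Xcal_\eps(\lambda,v)$. Let $N\to\infty$.
\end{proof}

\begin{remark}\label{rem:necessary}
If $r\ge1$ and $p<n$, no $(\gamma,\kappa)$-UIO exists when Assumption~\ref{ass:inertia} fails. To see this, let $(R_1,R_2)$ be a consistent plant and suppose that $\Phi_1$ has fewer than $k_1$ positive eigenvalues. Then $R_1^\perp$ is not a maximal nonpositive subspace. Hence, $R_1$ has a hyperplane $R'$ such that $\Phi_1$ is nonpositive on $R'^\perp$. Take $w\in R_1\setminus R'$ and $0\ne x\in\ker C$, and let
\[
R^s\triangleq R'+\mathrm{span}\{\col(0,0,x)+sw\}.
\]
As $s\to\infty$, $R^s$ tends to $R_1$. By the polynomial argument of Lemma~\ref{lem:data}, $(R^s,R_2)$ is a consistent plant for all but finitely many $s$. Applying~\eqref{eq:def} with $N=1$, $x_0=0$, $x_1=x$, and $v=0$ gives $\|x\|\le\kappa|s|\|w\|$, which fails for small $s$. For $\Phi_2$, argue in the same way with $\col(x,0)$ and $0\ne x\in\mathrm{range}\,E$.
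\end{remark}

We now construct the observer. In Lemmas~\ref{lem:center}--\ref{lem:lms}, we suppose that Assumption~\ref{ass:inertia} holds and that~\eqref{eq:alpha} holds with $\alpha\ge2$. Given $\delta\in(0,1]$, set
\begin{equation}\label{eq:param}
\begin{gathered}
\eps\triangleq\frac\delta\alpha,\qquad h\triangleq\Big\lceil\alpha^2\ln\frac{\alpha^4}{\delta^2}\Big\rceil,\qquad b\triangleq2\Big\lceil\frac{45\alpha^3}{\delta^2}\Big\rceil,\\
\rho\triangleq\alpha\sqrt{2n},\qquad\eta\triangleq\frac{\delta}{b(1+\rho)\sqrt{h+1}} .
\end{gathered}
\end{equation}
Note that $h+1\le b$. Arithmetic operations, comparisons, and square roots of real numbers have unit cost, and the trigonometric constants below are stored in advance. \emph{Polynomial} means bounded by a fixed polynomial in $n,m,p,\alpha$, and $1/\delta$.

We rely on the following result of Grigoriev and Pasechnik~\cite{gp}. Let $\mathcal Q:\R^D\to\R^k$ have polynomial components of degree at most two, and let $\pi$ be a polynomial of degree $d_\pi$ in $k$ variables. A set of points meeting every connected component of $\{z:\pi(\mathcal Q(z))=0\}$ can be computed with $(d_\pi D)^{O(k)}$ arithmetic operations. In particular, this decides whether the set is empty.

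\begin{lemma}\label{lem:center}
For $|\lambda|=1$ and any complex $v$, a vector $c(\lambda,v)$ can be computed at polynomial cost such that $\|c(\lambda,v)\|\le7\alpha\|v\|$ and, for all $P\in\Pcal$ and $x\in\C^n$,
\begin{multline}\label{eq:center}
\|x-c(\lambda,v)\|\le(\gamma_\eps+3\delta)\|v\|\\
+\frac{9\alpha^2}{\delta}\|K_P(\lambda)x+L_P(\lambda)v\| .
\end{multline}
\end{lemma}

\begin{proof}
For $v=0$, take $c=0$. Otherwise, we may scale to $\|v\|=1$. By~\eqref{eq:xbound}, the compact set $\Xcal\triangleq\Xcal_\eps(\lambda,v)$ lies in the ball of radius $2\alpha$ about the origin.

Consider the query whether some $x\in\Xcal$ satisfies $\|x-c\|\ge s$ and $\|x-c'\|\le s'$, for given $c,c',s,s'$. By~\eqref{eq:cone} and~\eqref{eq:X}, it consists of seven inequalities of degree at most two in nine real quadratic functions of $(x,\zeta_1,\zeta_2)$. Introducing squared slack variables and summing squares gives one equation $\pi(\mathcal Q(z))=0$ with $k=16$, $d_\pi=4$, and $D=O(n+m+p)$. Each query thus has polynomial cost. If $\Xcal$ is empty, we return $c=0$.

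Otherwise, let $f(c)\triangleq\max_{x\in\Xcal}\|x-c\|$. Given $c$, bisection finds $s$ with $f(c)-\delta/2\le s\le f(c)$. We then locate a point of $\{x\in\Xcal:\|x-c\|\ge s\}$ by shrinking a ball that meets this set. A ball of radius $s'$ in $\R^{2n}$ is covered by $4n+1$ balls of radius $s'\sqrt{1-1/(4n)}$: the concentric one, and those shifted by $\pm s'/\sqrt{4n}$ along the coordinate axes. Indeed, a point outside the concentric ball has a coordinate, relative to the center, of modulus at least $s'/\sqrt{4n}$. After $O(n^2\ln(\alpha/\delta))$ queries, we obtain a point $z(c)$ with
\[
\mathrm{dist}(z(c),\Xcal)\le\delta,\qquad\|z(c)-c\|\ge f(c)-\delta .
\]

Starting from $c^0=0$, let $c^{i+1}=c^i+\delta\nu^i$, where $\nu^i$ is the unit vector pointing from $c^i$ to $z(c^i)$. We stop if these two points coincide. Let $c^\star$ minimize $f$, so that $\|c^\star\|\le2\alpha$ and $f(c^\star)\le\min\{\gamma_\eps,2\alpha\}$. Whenever $\|z(c^i)-c^i\|\ge f(c^\star)+2\delta$, we have
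\[
\mathrm{Re}\,\langle\nu^i,c^\star-c^i\rangle\ge\|z(c^i)-c^i\|-\|z(c^i)-c^\star\|\ge\delta,
\]
and therefore $\|c^{i+1}-c^\star\|^2\le\|c^i-c^\star\|^2-\delta^2$. This cannot happen at all of the first $\lfloor4\alpha^2/\delta^2\rfloor+1$ iterates. Among these, we return the one that minimizes $\|z(c)-c\|$. It satisfies $f(c)\le f(c^\star)+3\delta$, whence $\|c\|\le f(c)+2\alpha\le7\alpha$.

It remains to verify~\eqref{eq:center}. Let $\mu\triangleq\|K_P(\lambda)x+L_P(\lambda)v\|$. If $\mu\le\eps$, then $x\in\Xcal$ and $\|x-c\|\le\gamma_\eps+3\delta$. If $\mu>\eps$, then~\eqref{eq:xbound} gives $\|x-c\|\le\alpha\mu+8\alpha\le9\alpha^2\mu/\delta$.
\end{proof}

The first component of the observer is a smoother. Let $g(t)\triangleq\sin(\pi t/b)$ for $0\le t\le b$ and $g(t)\triangleq0$ elsewhere. The windows $g^\ell_t\triangleq g(t-\ell b/2)$, $\ell\in\mathbb Z$, satisfy $\sum_\ell(g_t^\ell)^2=1$. For a sequence $s$ and a $b$-th root of unity $\lambda$, define
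\[
(\Fcal s)^\ell(\lambda)\triangleq b^{-1/2}\sum_tg^\ell_ts_t\lambda^t .
\]
By Parseval's identity, $\Fcal$ is an isometry. With $v_t\triangleq0$ for $t<0$, the smoothed estimate is
\begin{equation}\label{eq:smoother}
\tilde x_t\triangleq\mathrm{Re}\Big[b^{-1/2}\sum_\ell g^\ell_t\sum_{\lambda^b=1}\lambda^{-t}c\big(\lambda,(\Fcal v)^\ell(\lambda)\big)\Big].
\end{equation}
It depends only on the samples $v_\tau$ with $|\tau-t|<b$.

The second component is an LMS filter trained on $\tilde x$. Let
\begin{align*}
\varphi_t&\triangleq\col(v_t,\dots,v_{t-h}),\\
M_t&\triangleq\max_{0\le\tau\le t}\max\{\|\varphi_\tau\|^2,\|\tilde x_\tau\|^2\}.
\end{align*}
With $G_t\triangleq0$ for $t\le0$, the observer is
\begin{equation}\label{eq:observer}
\begin{split}
G_{t+1}&=\mathrm{Proj}\Big(G_t+\frac{\eta}{M_t}(\tilde x_t-G_t\varphi_t)\varphi_t^\top\Big),\\
\hat x_t&=G_{t-b}\,\varphi_t .
\end{split}
\end{equation}
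Here, $\mathrm{Proj}$ is the projection onto $\{G:\|G\|_F\le\rho\}$, and the update is skipped if $M_t=0$. The recursion for $G$ runs $b$ steps behind the measurements, so $\hat x_t$ depends only on $v_0,\dots,v_t$.

For the analysis, fix $P\in\Pcal$, a horizon $N$, and sequences $(x,v)$. We set both sequences to zero outside $[0,N]$, which does not alter $\hat x_0,\dots,\hat x_N$. The misfit $\omega$ is then supported on $[0,N+1]$. From~\eqref{eq:alpha} and~\eqref{eq:Lbound},
\begin{equation}\label{eq:xl2}
\|x\|\le\alpha(\|v\|+\Gamma).
\end{equation}

The next lemma shows that the state is nearly the output of a causal filter of the form used in~\eqref{eq:observer}. The observer does not need to know this filter.

\begin{lemma}\label{lem:fir}
We have $\|\omega\|\le6\alpha\sqrt h\,\Gamma$. Moreover, there is a matrix $F$, depending only on $P$, with $\|F\|_F\le\rho$, such that $\xi_t\triangleq F\varphi_t$ satisfies
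\[
\|x-\xi\|\le\delta\|v\|+10\alpha^2h\,\Gamma .
\]
\end{lemma}

\begin{proof}
We first use Datko's argument~\cite{datko}. For any sequence $z$, put
\[
S_i\triangleq\sum_{t=i}^h\|z_t\|^2,\qquad\mu^2\triangleq\sum_{t=1}^h\|(K_P(q)z)_t\|^2 .
\]
Applying~\eqref{eq:alpha} on $[i,h]$ gives $S_i\le\alpha^2(S_i-S_{i+1}+\mu^2)$, that is, $S_{i+1}\le(1-\alpha^{-2})S_i+\mu^2$. We also have $S_0\le\alpha^2(\|z_0\|^2+\mu^2)$ and $\alpha^2(1-\alpha^{-2})^h\le\eps^2$. Therefore,
\[
\|z_h\|^2=S_h\le\eps^2\|z_0\|^2+2\alpha^2\mu^2 .
\]
By Douglas' lemma, there are $J$ and $Q=[Q_0\ \cdots\ Q_{h-1}]$, with $\|J\|\le\eps\le1/2$ and $\|Q\|\le\sqrt2\alpha$, such that every sequence, and in particular $x$, satisfies
\begin{equation}\label{eq:identity}
x_t=Jx_{t-h}+\sum_{i=0}^{h-1}Q_i(K_P(q)x)_{t-i}.
\end{equation}

For $t\le N$, we have $\|(K_P(q)x)_t\|\le\sqrt2\,\Gamma$. Thus,~\eqref{eq:identity} gives $\max_t\|x_t\|\le4\alpha\sqrt h\,\Gamma$. It follows that $\|\omega_{N+1}\|\le(4\alpha\sqrt h+1)\Gamma$. Together with $\|\omega_0\|\le\sqrt2\,\Gamma$ and $\alpha\ge2$, this proves the bound on $\|\omega\|$.

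Define $F$ by $F\varphi_t=-\sum_iQ_i(L_P(q)v)_{t-i}$. By~\eqref{eq:Lbound}, $\|F\|\le\sqrt2\alpha$, so $\|F\|_F\le\rho$. Equation~\eqref{eq:identity} becomes
\[
x_t-\xi_t=Jx_{t-h}+\sum_iQ_i\omega_{t-i}.
\]
Hence, $\|x-\xi\|\le\eps\|x\|+\alpha\sqrt{2h}\,\|\omega\|$, and~\eqref{eq:xl2} yields the claim.
\end{proof}

\begin{lemma}\label{lem:smoother}
The smoother satisfies $M_N\le100\alpha^2b\,\Gamma^2$ and
\[
\|x-\tilde x\|\le(\gamma_\eps+4\delta)\|v\|+55\alpha^3\delta^{-1}\sqrt h\,\Gamma .
\]
\end{lemma}

\begin{proof}
Write $X\triangleq\Fcal x$, $V\triangleq\Fcal v$, and $\tilde X^\ell(\lambda)\triangleq c(\lambda,V^\ell(\lambda))$. Then $\tilde x=\mathrm{Re}\,\Fcal^*\tilde X$ and $x=\Fcal^*X$, so $\|x-\tilde x\|\le\|X-\tilde X\|$. A shift of the summation index gives
\begin{multline*}
\Omega^\ell(\lambda)\triangleq K_P(\lambda)X^\ell(\lambda)+L_P(\lambda)V^\ell(\lambda)\\
=b^{-1/2}\sum_t\lambda^t\big[g^\ell_t\omega_t-(g^\ell_t-g^\ell_{t-1})\psi_{t-1}\big],
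\end{multline*}
where $\psi_t\triangleq K_1x_t+L_1v_t$. For each $\ell$, the bracket is supported on $1\le t-\ell b/2\le b$. Each $t$ belongs to two of these intervals, and $|g^\ell_t-g^\ell_{t-1}|\le\pi/b$. Parseval's identity and~\eqref{eq:xl2} therefore give
\[
\|\Omega\|\le\|\omega\|+\frac5b(\|x\|+\|v\|)\le\|\omega\|+\frac{10\alpha}{b}(\|v\|+\Gamma).
\]
Applying~\eqref{eq:center} to every pair $(\ell,\lambda)$, and using $b\ge90\alpha^3/\delta^2$, we obtain
\[
\|X-\tilde X\|\le(\gamma_\eps+3\delta)\|v\|+\frac{9\alpha^2}{\delta}\|\omega\|+\delta(\|v\|+\Gamma).
\]
The error bound now follows from Lemma~\ref{lem:fir}.

For each $\ell$, we have $\sum_\lambda\|\tilde X^\ell(\lambda)\|^2\le49\alpha^2b\,\Gamma^2$. Since $\sum_\ell|g^\ell_t|\le\sqrt2$, the Cauchy--Schwarz inequality in~\eqref{eq:smoother} gives $\|\tilde x_t\|\le10\alpha\sqrt b\,\Gamma$. Finally, $\|\varphi_t\|^2\le(h+1)\Gamma^2\le b\,\Gamma^2$.
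\end{proof}

The last lemma removes the delay. What matters is that the error of the smoother enters with coefficient one. The one-step inequality in the proof is that of Hassibi, Sayed, and Kailath~\cite{hsk}, and the variable step size is handled as in~\cite{zinkevich}.

\begin{lemma}\label{lem:lms}
For every $F$ with $\|F\|_F\le\rho$, the sequence $\xi_t=F\varphi_t$ satisfies
\[
\|\xi-\hat x\|_N\le\|\xi-\tilde x\|_N+\delta\|v\|_N+2\rho\sqrt{M_N/\eta}.
\]
\end{lemma}

\begin{proof}
Put $D_t\triangleq\|G_t-F\|_F^2$, $e_t\triangleq\xi_t-G_t\varphi_t$, and $\tilde e_t\triangleq\tilde x_t-\xi_t$. The projection is nonexpansive, and $\eta\|\varphi_t\|^2\le M_t$. Hence, when $M_t>0$,
\begin{align*}
\frac{M_t}{\eta}(D_{t+1}-D_t)&\le-2e_t^\top(e_t+\tilde e_t)+\|e_t+\tilde e_t\|^2\\
&=\|\tilde e_t\|^2-\|e_t\|^2 .
\end{align*}
When $M_t=0$, both sides vanish. Since $M_t$ is nondecreasing and $D_t\le4\rho^2$, summation by parts gives
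\[
\|e\|_N^2\le\|\tilde e\|_N^2+4\rho^2M_N/\eta .
\]
Moreover, $\|G_{t+1}-G_t\|_F\le\eta(1+\rho)$. The sequence $(G_t-G_{t-b})\varphi_t$ thus has norm at most
\[
b\eta(1+\rho)\sqrt{h+1}\,\|v\|_N=\delta\|v\|_N
\]
on $[0,N]$. Adding it to $e$ gives $\xi-\hat x$.
\end{proof}

We can now state the main result.

\begin{theorem}[Data-driven UIO from noisy data]\label{thm:main}
Let the historical data satisfy Assumption~\ref{ass:inertia}.
\begin{itemize}
\item[(a)] A $(\gamma,\kappa)$-UIO exists for some $\gamma$ and $\kappa$ if and only if~\eqref{eq:test} holds. In this case, one exists for every $\gamma>\gamma_0$, with a suitable $\kappa$, and none exists for $\gamma<\gamma_0$.
\item[(b)] Let $\kappa\ge1$ and $\delta\in(0,1]$. Consider the observer~\eqref{eq:param},~\eqref{eq:smoother},~\eqref{eq:observer} with $\alpha=2\kappa$, which depends only on $\Phi_1,\Phi_2,\kappa$, and $\delta$. If any $(\gamma,\kappa)$-UIO exists, this observer is a $(\gamma+8\delta,\kappa')$-UIO. The constant $\kappa'$, the number of stored real numbers, and the number of real arithmetic operations per time step are bounded by a fixed polynomial in $n,m,p,\kappa$, and $1/\delta$.
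\end{itemize}
\end{theorem}

\begin{proof}
Suppose first that~\eqref{eq:alpha} holds with some $\alpha\ge2$, and let $\xi$ be as in Lemma~\ref{lem:fir}. Lemma~\ref{lem:lms} and the triangle inequality give
\[
\|x-\hat x\|_N\le2\|x-\xi\|+\|x-\tilde x\|+\delta\|v\|+2\rho\sqrt{M_N/\eta}.
\]
By Lemmas~\ref{lem:fir} and~\ref{lem:smoother}, the observer is a $(\gamma_{\delta/\alpha}+7\delta,\kappa')$-UIO with
\[
\kappa'=20\alpha^2h+55\alpha^3\delta^{-1}\sqrt h+20\alpha\rho\sqrt{b/\eta}.
\]

(a) If a $(\gamma,\kappa)$-UIO exists, Lemmas~\ref{lem:uniform} and~\ref{lem:lower} imply~\eqref{eq:test} and $\gamma\ge\gamma_0$. Conversely, under~\eqref{eq:test}, Lemma~\ref{lem:uniform} provides $\alpha\ge2$ satisfying~\eqref{eq:alpha} and shows that $\gamma_{\delta/\alpha}+7\delta\to\gamma_0$ as $\delta\to0$.

(b) By Lemma~\ref{lem:lower}, inequality~\eqref{eq:alpha} holds with $\alpha=2\kappa$, and $\gamma_{\delta/\alpha}\le\gamma+\delta/2$. This gives the stated gain, and $\kappa'$ is polynomial by~\eqref{eq:param}. Besides $\Phi_1$, $\Phi_2$, and the precomputed constants, the observer stores one matrix $G$, the scalar $M$, and $O(b)$ samples of $v$ and $\tilde x$. Every $b/2$ steps, it computes a Fourier transform of length $b$, the $b$ centers of Lemma~\ref{lem:center}, and an inverse transform. All these operations have polynomial cost.
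\end{proof}

Condition~\eqref{eq:test} can itself be decided with a number of operations polynomial in $n,m,p$. Indeed, after expanding the squares in~\eqref{eq:X}, the existence of $x\in\Xcal_0(\lambda,0)$ with $\|x\|=1$ and $|\lambda|\le1$ is a polynomial condition of fixed degree on a fixed number of quadratic functions of $(\lambda,x,\zeta_1,\zeta_2)$. Hence,~\cite{gp} applies.

\begin{remark}[Exact data]\label{rem:exact}
Let $\Theta_1$ and $\Theta_2$ be zero and $r=\mathrm{rank}\,E$. Assumption~\ref{ass:inertia} then reduces to the rank assumption of~\cite{disaro}, which is implied by the hypotheses of~\cite{turan}. The set $\Pcal$ is a singleton. Condition~\eqref{eq:test} reads $\mathrm{rank}(CE)=r$ at $\lambda=0$, and excludes invariant zeros in $|z|\ge1$ at $\lambda=1/z$. These are the conditions of~\cite[Theorem~9]{disaro}, and they give $\gamma_0=0$. No adaptation is needed in this case. By~\eqref{eq:identity}, the error of the LTI observer $\hat x_t=J\hat x_{t-h}+F\varphi_t$ tends to zero on every noiseless run, for every $d$.
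\end{remark}

\begin{remark}[Small noise]
Let $\Theta_j=\sigma^2I$, and suppose that the $k_j$-th singular value of the noiseless matrix $H_j-\Delta_j$ is at least $s>2\sigma$, for $j=1,2$. Then Assumption~\ref{ass:inertia} holds. Every $P\in\Pcal$ satisfies $\|\Pi_j(H_j-\Delta_j)\|\le2\sigma$, so its projectors differ from those of $\Gcal$ by at most $2\sigma/s$. If $\Gcal$ meets the conditions of Remark~\ref{rem:exact}, it follows that~\eqref{eq:test} holds for small $\sigma/s$. The sets $\Xcal_0(\lambda,v)$ with $|\lambda|=\|v\|=1$ then have diameter $O(\sigma/s)$, and so $\gamma_0=O(\sigma/s)$, with a constant depending on $\Gcal$.
\end{remark}

\section{State Estimation with an Uncalibrated Sensor}\label{sec:example}

The following example shows that Theorem~\ref{thm:main} would be false if only linear observers were allowed. Let $n=p=2$, $m=0$, and $r=1$, with dynamics
\[
x_{1,t+1}=d_t,\qquad x_{2,t+1}=x_{1,t}.
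\]
The record has $T=4$ samples,
\[
[\bar x_0\ \cdots\ \bar x_3]=[\bar y_0\ \cdots\ \bar y_3]=\begin{bmatrix}0&1&0&0\\0&0&1&0\end{bmatrix}.
\]
Only the first output is noisy, so $\Theta_1=0$ and $\Theta_2=\mathrm{diag}(0,0,\sigma^2,0)$ with $\sigma>0$.

The matrix $H_1$ has rank three. The leading $2\times2$ block of $\Phi_2$ is the identity, and its Schur complement is $-\mathrm{diag}(\sigma^2,0)$. Hence, Assumption~\ref{ass:inertia} holds. The record determines $R_1$, and the elements of $\Pcal$ correspond to
\[
C=\begin{bmatrix}c_1&c_2\\0&1\end{bmatrix},\qquad(c_1-1)^2+c_2^2\le\sigma^2 .
\]
If $\sigma<1$, all these matrices are invertible and~\eqref{eq:test} holds. If $\sigma\ge1$, the choice $c_1=c_2=0$ violates~\eqref{eq:test} at $\lambda=0$.

Let $\sigma<1$. For $|\lambda|=1$, every $x\in\Xcal_0(\lambda,y)$ satisfies $\lambda x_1=x_2=y_2$. These sets have at most one point, so $\gamma_0=0$. By Theorem~\ref{thm:main}, the proposed observer achieves any positive gain for suitable $\alpha$ and $\delta$. In effect, it calibrates the first sensor against the second one, which sees the same signal a step later.

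Consider instead a linear observer, possibly time-varying and of arbitrary order. Let $a_t$ be the coefficient of $y_{1,t}$ in $\hat x_{1,t}$, and take the two plants with $c_1=1\pm\sigma$ and $c_2=0$. For either plant, start from $x_{2,0}=1$ and choose the values $x_{1,t}\in\{-1,1\}$ one after the other. All other contributions to $\hat x_{1,t}$ are determined before $x_{1,t}$ is chosen. Its sign can therefore be selected so that
\[
|x_{1,t}-\hat x_{1,t}|\ge|1-a_tc_1| .
\]
For every $a_t$, the mean of $(1-a_tc_1)^2$ over the two plants is at least $\sigma^2/(1+\sigma^2)\ge\sigma^2/2$. Since $\|v_t\|^2\le5$ and the misfit vanishes, letting $N\to\infty$ in~\eqref{eq:def} gives
\[
\gamma\ge\sigma/\sqrt{10}.
\]
This bound applies, in particular, to all observers of the form considered in~\cite{turan,disaro}.

Finally, with $x_0=0$ and $x_1=\col(1/c_1,0)$, both plants produce the same measurements $v_0=0$ and $v_1=\col(1,0)$. Every observer then errs by at least $\sigma/(1-\sigma^2)$ at time one for one of them. Without the peak term in~\eqref{eq:def}, no gain below this value would be achievable.

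\section{Conclusions and Perspectives}\label{sec:conclusions}

We extended data-driven UIO design to historical data with energy-bounded noise, under a verifiable eigenvalue condition. For the criterion of Definition~\ref{def:uio}, we characterized the existence of an observer and the optimal gain. We also showed that the gain of any causal observer can be approached at polynomial cost in real arithmetic, with a polynomial increase of $\kappa$. It remains open whether the centers in Lemma~\ref{lem:center} can be computed by convex optimization alone, whether the infimum $\gamma_0$ is always attained, and what can be achieved efficiently under sample-wise noise bounds.

\end{document}
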